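\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\qlo}{\underline{q}}
\newcommand{\qhi}{\overline{q}}
\newcommand{\Blo}{\underline{B}}
\newcommand{\Bhi}{\overline{B}}

\begin{document}
\title{Multilayer Graph Clustering without Signal Assumptions: Theory and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the signal plus noise model for multilayer graphs, edges between clusters are random and edges within clusters are unrestricted. Known recovery guarantees require each cluster to be better connected than the noise. This paper shows that no condition on the within-cluster edges is needed when there are at least three clusters and the model cannot be simplified by merging some of them. One semidefinite program then finds the number of clusters and almost all labels, even if an adversary chooses every within-cluster edge after seeing the noise. We determine the optimal error exponent and the exact recovery threshold, and attain both in polynomial time. They are governed by a Chernoff--Hellinger divergence that compares two clusters only through their edges to the other clusters. We then treat every block model whose blocks are random, arbitrary, or confined to a density interval. Finite conditions on the blocks decide whether the labels can be recovered uniquely, within a bounded list, or not even within an exponentially long list.
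\end{abstract}

\section{Introduction}
A multilayer graph records several kinds of relations on one node set, and multilayer clustering seeks a partition shared by all layers. Most theory for this task uses the stochastic block model (SBM), which prescribes the distribution of every edge. That assumption is least plausible inside a cluster, where one expects hubs, triangles and subgroups. Chen and Hero \cite{CH} therefore adopted the random interconnection model (RIM) of \cite{AMOS}. Its between-cluster edges, the \emph{noise}, are random. Its within-cluster edges, the \emph{signal}, are arbitrary.

They analyzed spectral clustering of a convex combination of the layers. The method breaks down at a critical noise level set by the Laplacian spectrum of the least connected cluster. Their algorithm MIMOSA searches for layer weights and for the smallest number of clusters that put the graph below this level. A question about the model itself remains: how much signal does the best possible method need in order to find the clusters and their number?

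We show that with three or more clusters and generic noise levels, it needs none. Consider three clusters joined at three different densities. A node of cluster 1 can be wired to its own cluster as if it belonged to cluster 2, but its edges to cluster 3 still reveal it. The difficulty is that we do not know which edges are noise. The adversary controls a constant fraction of every row of the adjacency matrix, and may supply all but a vanishing fraction of the edges.

There are three main contributions. First, we prove a finite-sample recovery guarantee that holds for all signals at once and includes model order selection. Its structural hypothesis is that the noise levels are \emph{prime} in the sense of modular decomposition. This holds automatically when the smallest model order, which is the one MIMOSA seeks, is at least three. Second, we find the optimal error exponent and the sharp phase transition for exact recovery, and attain them without knowing the number of clusters or the relative noise levels. Third, we extend the sharp result to any arrangement of random and adversarial blocks, and classify the arrangements that permit recovery.

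Sec.~\ref{sec_related} discusses earlier work and Sec.~\ref{sec_model} defines the models. Sec.~\ref{sec_thm} states the theorems, and Sec.~\ref{sec_alg} gives the algorithms. Sec.~\ref{sec_ex} works out examples, and Sec.~\ref{sec_concl} concludes. All proofs are in the supplementary material.

\section{Related Work}
\label{sec_related}
Earlier recovery results with arbitrary clusters assume that the clusters are well connected. The condition is spectral in \cite{CH,AMOS,Bhaskara} and is an edge expansion condition in \cite{MMV}. Without it, \cite{MMV} finds a sparse cut that need not be the planted one. Unequal noise levels enter \cite{CH} as a perturbation of equal ones, whereas here they are the source of information. Block recovery under within-block dependence has also been studied for exponential families \cite{Schw}.

When all blocks are random, the exact recovery threshold is due to Abbe and Sandon \cite{AS}, and the optimal error exponent to Yun and Proutiere \cite{YP}. Sharp results are known for the planted partition model under a monotone adversary, who adds edges inside clusters and deletes edges between them \cite{FK,PW,LM}, and under a small budget of corruptions \cite{LM,HHMRS}. In these models the within-cluster edges remain informative. Perry and Wein \cite{PW} conjectured that for a monotone adversary, only the two within-pair terms of the Abbe--Sandon divergence survive. Our general exponent reduces to their formula for assortative monotone patterns. For the RIM it keeps exactly the other terms. List recovery in semirandom graphs appears in \cite{CSV,BKS}.

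Several ingredients are borrowed. Modules and the closure argument behind Theorem~\ref{thm1} go back to Gallai \cite{Gallai}, and to \cite{ER} for edge-colored graphs. Our patterns are a random analogue of the matrix partitions of \cite{FHKM}. The use of Grothendieck's inequality follows \cite{GV}. Spreading a relaxation over all solutions and then conditioning on seeds comes from list-decodable estimation \cite{KKK,RY,BKS}. Boosting a rough labeling by a semidefinite program (SDP) is due to Liu and Moitra \cite{LM}, and testing against a least favorable pair is due to Huber \cite{Huber}.

\section{Multilayer Graph Models}
\label{sec_model}

\subsection{Multilayer signal plus noise model}
\label{sub_rim}
A labeling $z$ assigns each of $n$ nodes a label in $[K]=\{1,\dots,K\}$. Cluster $\cC_a=z^{-1}(a)$ has size $n_a$. Each layer $\ell\in[L]$ has a symmetric weight matrix $W^{(\ell)}$.

For $u\in\cC_a$ and $v\in\cC_b$ with $a\ne b$, the entry $W^{(\ell)}_{uv}$ has mean $t^{(\ell)}_{ab}$, called the noise level, and variance at most $\sigma_\ell^2$, where $\sigma_\ell>0$. Within a layer these entries are independent up to symmetry. All other entries are arbitrary and may depend on the noise. This includes the block-wise non-identical noise model of \cite{CH}. We count misclassified nodes after matching labels in the best way, unless stated otherwise.

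\subsection{Model order and prime noise}
Write $\bt_{ab}=(t^{(1)}_{ab},\dots,t^{(L)}_{ab})$. A set $\cM\subseteq[K]$ is a \emph{module} if $\bt_{ac}=\bt_{bc}$ for all $a,b\in\cM$ and $c\notin\cM$. The noise is \emph{prime} if $K\ge3$ and no module has $2\le|\cM|<K$. For $K\ge3$ it suffices that the vectors $\bt_{ab}$, $a<b$, be distinct.

If such a module exists, merging its clusters describes the same random graph by a RIM with fewer clusters. No procedure can then tell from the graph which description was intended. Hence \emph{a description of smallest order has either prime noise or $K=2$}. When $K=2$, the signal can imitate the noise and make the graph independent of the labels. So prime noise is the only case in which one can hope to learn the model order and the clusters for every signal.

For $K\ge3$ we measure primality by the signal-to-noise ratio
\begin{equation}
\label{snr}
\SNR=\sqrt n\,\min_{2\le|\cM|<K}\ \max_{a,b\in\cM,\ c\notin\cM,\ \ell}\ \frac{|t^{(\ell)}_{ac}-t^{(\ell)}_{bc}|}{\sigma_\ell},
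\end{equation}
where the minimum runs over subsets of $[K]$. It is positive exactly when the noise is prime, and it does not involve the within-cluster edges.

\subsection{Interval patterns}
\label{sub_pattern}
For sharp constants we use unweighted layers. Fix $K\ge2$, $L$ and positive proportions $\pi=(\pi_1,\dots,\pi_K)$, and let
\[
n_a/n\to\pi_a,\qquad \rho\to0,\qquad d=n\rho\to\infty .
\]
A \emph{pattern} $\cQ$ consists of fixed intervals $Q^{(\ell)}_{ab}=Q^{(\ell)}_{ba}=[\qlo^{(\ell)}_{ab},\qhi^{(\ell)}_{ab}]\subseteq[0,\infty]$ with finite lower endpoints. Draw an independent uniform variable $\omega^{(\ell)}_{uv}\in(0,1)$ for each layer and each unordered pair of distinct nodes. Put $G^{\ell,q}_{uv}=\mathbf 1\{\omega^{(\ell)}_{uv}\le\rho q\}$ and $G^{\ell,q}_{vv}=0$. An adversary sees everything and chooses any adjacency matrices $A^{(\ell)}$ such that
\begin{equation}
\label{sandwich}
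G^{\ell,\qlo}\le A^{(\ell)}\le G^{\ell,\qhi}\quad\text{on }\cC_a\times\cC_b,\qquad\text{where }[\qlo,\qhi]=Q^{(\ell)}_{ab}.
\end{equation}
A one-point interval gives a random block, and $[0,\infty]$ gives an arbitrary block. The \emph{Bernoulli RIM} has $Q^{(\ell)}_{aa}=[0,\infty]$ and $Q^{(\ell)}_{ab}=\{q^{(\ell)}_{ab}\}$ for $a\neq b$.

An \emph{instance} is a sequence of labelings, possibly random but independent of $\omega$, together with an adversary. We write w.h.p.\ for ``with probability tending to one.''

\section{Performance Analysis of Clustering with Arbitrary Signals}
\label{sec_thm}
This section states three theorems. Theorem~\ref{thm1} is a finite-sample guarantee for weighted graphs. Theorem~\ref{thm2} locates the phase transition of the Bernoulli RIM. Theorem~\ref{thm3} covers all patterns.

\subsection{Recovery and model order selection for every signal}
\begin{thm}[prime noise]
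\label{thm1}
In the model of Sec.~\ref{sub_rim}, suppose that $K\ge3$, $\min_a n_a\ge\gamma n$ and $\SNR\ge4000\gamma^{-6}$. Given the graph, $\gamma$ and $\sigma_1,\dots,\sigma_L$, the procedure of Sec.~\ref{sub_order} runs in time polynomial in $n$ and $L$. With probability at least $1-L/n$, simultaneously for all signals, it returns exactly $K$ clusters and misclassifies at most
\[
\frac{1600\,n}{\gamma^5\,\SNR}
\]
nodes.
\end{thm}

The clusters may be empty, disconnected, or much denser than the noise, and their number may grow with $n$. For fixed $\gamma$ and Bernoulli noise of density of order $p$, the theorem needs density gaps of order $\sqrt{p/n}$. This is the order of the Kesten--Stigum threshold in the fully random SBM. In particular, a large constant noise degree suffices when the gaps are of order $p$.

\subsection{The sharp phase transition under prime noise}
For $\alpha,\beta\ge0$ and $0<\theta<1$, let $D_\theta(\alpha,\beta)=\theta\alpha+(1-\theta)\beta-\alpha^\theta\beta^{1-\theta}$.

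\begin{thm}[optimal exponent]
\label{thm2}
Consider a Bernoulli RIM with prime noise, and let
\begin{equation}
\label{Irim}
I=\min_{a\ne b}\ \sup_{0<\theta<1}\ \sum_{\ell=1}^L\ \sum_{c\notin\{a,b\}}\pi_c\,D_\theta\big(q^{(\ell)}_{ac},q^{(\ell)}_{bc}\big).
\end{equation}
Then $I>0$, and the following hold for every $\varepsilon>0$.

\textnormal{(a)} Given only the graph and $\rho$, Algorithm 1 runs in polynomial time. W.h.p., simultaneously for all signals, it finds $K$ and misclassifies at most $ne^{-(I-\varepsilon)d}$ nodes.

\textnormal{(b)} There is an instance on which every procedure, even one that knows all parameters, w.h.p.\ misclassifies at least $\lfloor ne^{-(I+\varepsilon)d}\rfloor$ nodes.

In particular, if $d=\tau\log n$, exact recovery for every signal is possible in polynomial time when $\tau I>1$ and is impossible when $\tau I<1$.
\end{thm}

For one layer, (\ref{Irim}) is the divergence of \cite{AS} with the terms $c=a$ and $c=b$ deleted. The loss of these two terms is the entire cost of giving the within-cluster edges to an adversary. The algorithm weights layer $\ell$ by approximately $\log(q^{(\ell)}_{ac}/q^{(\ell)}_{bc})$ when it compares labels $a$ and $b$ through cluster $c$. Unlike convex aggregation weights, these can be negative, and they vary with the three clusters involved.

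\subsection{Breakdown conditions and phase transitions for all patterns}
For $a\ne b$, let $S_{ab}$ be the set of $(\ell,c)$ for which $Q^{(\ell)}_{ac}$ and $Q^{(\ell)}_{bc}$ are disjoint. For each such index, let $\alpha\in Q^{(\ell)}_{ac}$ and $\beta\in Q^{(\ell)}_{bc}$ be the two closest points. We suppress the dependence of $\alpha,\beta$ on $a,b,\ell,c$. Define
\begin{equation}
\label{Igen}
I=\min_{a\ne b}\ \sup_{0<\theta<1}\ \sum_{(\ell,c)\in S_{ab}}\pi_c\,D_\theta(\alpha,\beta).
\end{equation}
For the Bernoulli RIM this is (\ref{Irim}). We also need three definitions.
\begin{itemize}
\item Labels $a\ne b$ are \emph{twins} if $S_{ab}=\varnothing$ and $Q^{(\ell)}_{aa}\cap Q^{(\ell)}_{bb}\ne\varnothing$ for all $\ell$.
\item Two ordered pairs $(a,c)$ and $(b,e)$, possibly equal, \emph{clash} if $Q^{(\ell)}_{ab}\cap Q^{(\ell)}_{ce}=\varnothing$ for some $\ell$. The pair $(a,c)$ stands for the nodes that one labeling calls $a$ and another calls $c$.
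\item A \emph{symmetry} is a permutation $g$ of $[K]$ that preserves $\pi$ and $\cQ$. The model is \emph{rigid} if every nonnegative $K\times K$ matrix with both marginals $\pi$ and clash-free support is supported on $\{(g(c),c):c\in[K]\}$ for some symmetry $g$.
\end{itemize}

\begin{thm}[general patterns]
\label{thm3}
Let $\cQ$, $\pi$ and $\rho$ be known, and let $\varepsilon>0$.

\textnormal{(a)} If there are twins, there are $c_0>0$ and an instance with the following property. For any procedure that outputs at most $e^{c_0n}$ labelings, w.h.p.\ each of them misclassifies at least $c_0n$ nodes.

\textnormal{(b)} If there are no twins, Algorithm 2 runs in polynomial time and outputs at most $2/\prod_a\pi_a$ labelings. On every instance, w.h.p.\ one of them differs from $z$ on a number of nodes that is $o(n)$ and at most $ne^{-(I-\varepsilon)d}$.

\textnormal{(c)} Every pattern has an instance with the following property. For any procedure that outputs a bounded number of labelings, w.h.p.\ each of them misclassifies at least $\lfloor ne^{-(I+\varepsilon)d}\rfloor$ nodes.

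\textnormal{(d)} If the model is rigid, Algorithm 2 can return a single labeling that meets the bounds in \textnormal{(b)} up to a symmetry. Otherwise no procedure recovers $z$ up to a symmetry and $o(n)$ errors on every instance.
\end{thm}

In this regime, therefore, no pattern has a gap between what is statistically possible and what is possible in polynomial time. This is true of consistent recovery, of list recovery and of the error exponent.

\section{PRIMA: Prime Model Order Algorithm}
\label{sec_alg}
PRIMA first finds the number of clusters and a rough labeling. It then uses a reliability test to locate the noise levels, and finally corrects the labels with adapted layer weights. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the sum of absolute entries. The symbol $\le$ compares matrices entrywise.

\subsection{Model order selection}
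\label{sub_order}
Let $\|B\|_G$ be the maximum of $\sum_{u,i}B_{ui}\langle f_u,h_i\rangle$ over vectors $f_u,h_i$ of length at most one. The variable $M_{uv}$ stands for ``$u$ and $v$ share a cluster.'' The variable $T_{vu|i}$ stands for ``$u$ and $v$ share a cluster that does not contain $i$,'' and $Z^{(\ell)}_{vu|i}$ for $T_{vu|i}$ times the noise level between that cluster and $i$.

Maximize $\sum_{u,v}M_{uv}$ over $0\le M\le1$, $T\ge0$ and real $Z$, subject to the following constraints for all nodes and layers.
\begin{itemize}
\item[] (P1) $T_{vu|i}=T_{uv|i}$ and $Z^{(\ell)}_{vu|i}=Z^{(\ell)}_{uv|i}$.
\item[] (P2) $T_{vu|i}\le T_{vu|j}+T_{vj|i}$.
\item[] (P3) $\sum_iT_{vu|i}\ge\gamma nM_{uv}$.
\item[] (P4) For each $v$ there are vectors of length at most one with $T_{vu|i}=\langle f_u,h_i\rangle$.
\item[] (P5) For each $v$, $\big\|\big(W^{(\ell)}_{ui}T_{vu|i}-Z^{(\ell)}_{vu|i}\big)_{u,i}\big\|_G\le16\sigma_\ell n^{3/2}$.
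\end{itemize}
This is an SDP, and it involves neither $K$ nor the noise levels.

Call two nodes \emph{neighbors} if their rows of $M$ are within $\ell_1$ distance $\gamma n/3$. A \emph{core} node is one with more than $\gamma n/2$ neighbors, counting itself. Output the connected components of the neighbor graph on the core nodes, and assign the other nodes to them arbitrarily.

\subsection{Label relaxation and clustering reliability test}
\label{sub_relax}
The remaining steps apply to the model of Sec.~\ref{sub_pattern}. They use a \emph{working pattern} $\cQ'$ and the parameters
\[
\delta=1/\log d,\qquad\lambda=d^{2/3}.
\]
We define a convex set $\cF(\cQ')$. Its main variable is the Gram matrix of a unit vector $\xi_0$ and vectors $\xi_{va}$, one for each node and label. For each $v$, the vectors $\xi_{v1},\dots,\xi_{vK}$ are orthogonal and sum to $\xi_0$. We write $X^{ab}_{vu}=\langle\xi_{va},\xi_{ub}\rangle$ and $x_{va}=\|\xi_{va}\|^2$, and require $X^{ab}\ge0$. Thus
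\begin{equation}
\label{marg}
\textstyle\sum_ax_{va}=1,\qquad\sum_bX^{ab}_{vu}=\langle\xi_{va},\xi_0\rangle=x_{va}.
\end{equation}
For each $(\ell,a,b)$, with $[\qlo,\qhi]=Q'^{(\ell)}_{ab}$, we introduce new $n\times n$ matrices $Y,Y',E,E'$ and require
\begin{equation}
\label{relax}
\Blo^{\ell,ab}:=\rho\qlo X^{ab}+Y+E\ \le\ A^{(\ell)}\circ X^{ab}\ \le\ \rho\qhi X^{ab}+Y'+E'=:\Bhi^{\ell,ab}.
\end{equation}
The right inequality is omitted if $\qhi=\infty$. Both $Y$ and $Y'$ must satisfy
\begin{equation}
\label{lmi}
\begin{pmatrix}\lambda\,\mathrm{diag}(x_{va})_v&Y\\Y^T&\lambda\,\mathrm{diag}(x_{ub})_u\end{pmatrix}\succeq0 .
\end{equation}
Finally, let $\cE$ be the sum of $\|E\|_1+\|E'\|_1$ over all $(\ell,a,b)$, and require $\cE\le n$.

A labeling $y$ \emph{passes the reliability test} for $\cQ'$ if some point of $\cF(\cQ')$ has $\sum_vx_{v,y(v)}\ge(1-\delta^5)n$.

\subsection{Layer weight adaptation and refinement}
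\label{sub_refine}
Let $y$ be a rough labeling. Voting over the neighbors of each node is unsafe, because the adversary can join a node to all mislabeled members of its cluster. We impose the votes as constraints on the relaxation instead.

Compute $S_{ab}$, $\alpha$ and $\beta$ from $\cQ'$, and put
\[
w^{ab}_{\ell c}=\log\frac\alpha\beta,\qquad\kappa_{ab}=\rho\sum_{(\ell,c)\in S_{ab}}|y^{-1}(c)|\,(\alpha-\beta).
\]
Both change sign when $a$ and $b$ are exchanged. Let $H^{ab}_{\ell c}$ be $\Blo^{\ell,ac}$ if $w^{ab}_{\ell c}>0$, and $\Bhi^{\ell,ac}$ otherwise. Minimize $\cE+\sum s_{vab}$ over $\cF(\cQ')$ and slacks $s_{vab}\ge0$, subject to
\begin{align}
\sum_{(\ell,c)\in S_{ab}}w^{ab}_{\ell c}\sum_u(H^{ab}_{\ell c})_{vu}&\ge(\kappa_{ab}+\delta d)\,x_{va}-s_{vab}&&\text{for all $v$ and $a\ne b$},\label{vote}\\
\sum_uX^{a,y(u)}_{vu}&\ge(1-\delta^2)\,n\,x_{va}&&\text{for all $v$ and $a$}.\label{local}
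\end{align}
The \emph{refinement} of $y$ gives each node $v$ a label that maximizes $x_{va}$.

\subsection{Candidate lists for a general pattern}
\label{sub_list}
For a general pattern, the following procedure replaces Sec.~\ref{sub_order}. Let $\eta=\delta^6$, and maximize $\sum_{v,u,a,b}\min(X^{ab}_{vu},\eta)$ over $\cF(\cQ')$. Draw independent uniform seed nodes $u_1,\dots,u_K$. Give $v$ the smallest label $a$ with $X^{ac}_{vu_c}\ge\eta/2$ for all $c$, or label 1 if there is none. Repeat the draw to obtain $n$ candidates.

Let $\Pi=\prod_a\pi_a$ and $r=\delta^5n/5$. A candidate is \emph{popular} if at least $\Pi n/2$ candidates lie within Hamming distance $r$ of it. The list is a maximal family of popular candidates whose pairwise distances exceed $2r$.

\subsection{The complete algorithms}
\noindent\textbf{Algorithm 1 (PRIMA, for unknown prime noise).}
\begin{enumerate}
\item Run Sec.~\ref{sub_order} with $\gamma=\delta$ and $\sigma_\ell^2=\rho/\delta$ to obtain $K$ and a labeling $y$.
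\item Find a working pattern for which $y$ passes the reliability test. Search over the patterns whose diagonal intervals are $[0,\infty]$ and whose other intervals have the form $[j\delta,(j+1)\delta]$ with integer $0\le j\le\delta^{-2}$.
\item Widen its off-diagonal intervals by $\delta$ on both sides, truncating at zero.
\item Output the refinement of $y$.
\end{enumerate}
\noindent\textbf{Algorithm 2 (for a known pattern).}
\begin{enumerate}
\item Form $\cQ'$ by adding $\delta$ to every upper endpoint of $\cQ$.
\item Compute the list of Sec.~\ref{sub_list}.
\item If a single labeling is wanted, take the members that pass the reliability test, and keep one whose proportions are closest to $\pi$.
\item If $I>0$, replace each remaining member by its refinement.
\end{enumerate}
If a search fails or a program is infeasible, the current labeling is left unchanged.

\subsection{Computational complexity analysis}
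The SDP of Sec.~\ref{sub_order} has $O(Ln^3)$ variables and $O(n^4+Ln^3)$ constraints, whatever the value of $K$. The other SDPs have $O(LK^2n^2)$ variables. Algorithm 1 examines $(\log d)^{O(LK^2)}$ patterns. We stop it after $n$ patterns, a limit that is not reached for large $n$ when $K$ is correct. We treat SDPs as solved exactly, since the estimates below tolerate sufficiently small inverse-polynomial errors.

\section{Examples}
\label{sec_ex}

\subsection{Layers that are useful only together}
Take three equal clusters and two layers, with $(q_{12},q_{13},q_{23})=(1,1,4)$ in layer 1 and $(1,4,1)$ in layer 2. Each layer alone has twins, so neither permits recovery for every signal.

Uniform aggregation also fails. If clusters 1 and 2 are filled like the block between them, the averaged graph is independent of how $\cC_1\cup\cC_2$ is split. If the clusters are empty, the critical noise level of \cite{CH} is zero for every weight vector.

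The two layers are jointly prime, and (\ref{Irim}) gives
\[
I=\tfrac13\max_\theta\,(1+3\theta-4^\theta)\approx0.169 .
\]
So exact recovery for every signal has its threshold at $d\approx5.92\log n$.

\subsection{A pattern that requires a list}
Take one layer with $Q_{11}=\{\alpha\}$, $Q_{12}=\{\beta\}$ and $Q_{22}=[0,\infty]$, where $\alpha\ne\beta$. This is a random cluster attached to an arbitrary graph. The only clashes are between $(1,1)$ and either of $(1,2)$ and $(2,1)$. Hence the model is rigid exactly when $\pi_1>1/2$. For every $\pi_1$, a bounded list attains the optimal exponent $I=\pi_1\sup_\theta D_\theta(\alpha,\beta)$.

\section{Conclusion}
\label{sec_concl}
When the smallest model order of a multilayer RIM is at least three, the noise alone determines the clusters and their number. We gave polynomial-time procedures that recover both for every signal, found the sharp phase transition, and extended it to all interval patterns. The sharp results assume fixed $K$ and $L$, and the SDPs are too large for big graphs. Faster algorithms, the best dependence on $K$, and degree-corrected noise remain open.

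\clearpage
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}

\subsection{Proof of Theorem \ref{thm1}}
\emph{The noise event.} Fix a layer. Let $N_{ui}=W^{(\ell)}_{ui}-t^{(\ell)}_{z(u)z(i)}$ between clusters and $N_{ui}=0$ within clusters. The rows $U_1,\dots,U_n$ of the upper triangular part of $N$ are independent. Put $\Psi=\max_{h\in\{\pm1\}^n}\sum_u|\langle U_u,h\rangle|$.

For fixed $h$, each summand has mean at most $\sigma_\ell\sqrt n$. Symmetrization and contraction \cite[Ch.~11]{BLM}, with independent uniform signs $\chi_u$, give
\[
\Ex\Psi\le\sigma_\ell n^{3/2}+2\,\Ex\Big\|\sum_u\chi_uU_u\Big\|_1\le3\sigma_\ell n^{3/2}.
\]
Since $\Psi$ is 1-Lipschitz in each entry, the Efron--Stein inequality bounds its variance by $n^2\sigma_\ell^2$. By Chebyshev's inequality, $\Psi\le4\sigma_\ell n^{3/2}$ with probability at least $1-1/n$.

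Grothendieck's inequality gives $\|B\|_G\le2\max_{f,h\in\{\pm1\}^n}f^TBh$ for every real matrix $B$. Hence, with probability at least $1-L/n$,
\begin{equation}
\label{Gnoise}
\|N\|_G\le4\Psi\le16\sigma_\ell n^{3/2}\quad\text{in every layer.}
\end{equation}
The rest of the proof is deterministic and holds for every signal.

\emph{Feasibility.} Let $M^*_{uv}=\mathbf 1\{z(u)=z(v)\}$ and $T_{vu|i}=\mathbf 1\{z(v)=z(u)\ne z(i)\}$. Let $Z^{(\ell)}_{vu|i}=t^{(\ell)}_{z(v)z(i)}$ when $T_{vu|i}=1$, and $0$ otherwise. Constraints (P1)--(P4) are immediate. The matrix in (P5) is $N$ restricted to a rectangle, so (P5) follows from (\ref{Gnoise}).

\emph{Comparing three clusters.} Take an optimal solution. Let $\bar T_{ab|c}$ and $\bar Z^{(\ell)}_{ab|c}$ be the averages of $T_{vu|i}$ and $Z^{(\ell)}_{vu|i}$ over $v\in\cC_a$, $u\in\cC_b$, $i\in\cC_c$. If $b\ne c$, then on these indices
\[
Z^{(\ell)}_{vu|i}-t^{(\ell)}_{bc}T_{vu|i}=\big(Z^{(\ell)}_{vu|i}-W^{(\ell)}_{ui}T_{vu|i}\big)+N_{ui}T_{vu|i}.
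\]
Fix $v$ and sum over $u$ and $i$. The first part is controlled by (P5), and the second by (P4) and (\ref{Gnoise}). Averaging gives
\[
\big|\bar Z^{(\ell)}_{ab|c}-t^{(\ell)}_{bc}\bar T_{ab|c}\big|\le\frac{32\sigma_\ell}{\gamma^2\sqrt n}.
\]
By (P1), both averages are symmetric in $a$ and $b$. For distinct $a,b,c$ we may exchange $a$ with $b$ and subtract, which yields
\begin{equation}
\label{three}
\big|t^{(\ell)}_{ac}-t^{(\ell)}_{bc}\big|\,\bar T_{ab|c}\le\frac{64\sigma_\ell}{\gamma^2\sqrt n}.
\end{equation}

\emph{Using primality.} Fix $a$. On $[K]\setminus\{a\}$, draw an arc from $b$ to $c\ne b$ if $\sqrt n\,|t^{(\ell)}_{ac}-t^{(\ell)}_{bc}|/\sigma_\ell\ge\SNR/2$ for some $\ell$. By (\ref{three}), each arc satisfies
\[
\bar T_{ab|c}\le\zeta:=128/(\gamma^2\,\SNR).
\]
This digraph is strongly connected. To see this, let $\cM$ consist of $a$, $b$ and all labels reachable from $b$, and suppose $\cM\ne[K]$. For all $c\notin\cM$, $e\in\cM$ and $\ell$ we have $\sqrt n\,|t^{(\ell)}_{ec}-t^{(\ell)}_{ac}|/\sigma_\ell<\SNR/2$. By the triangle inequality, $\cM$ then gives a value below $\SNR$ in (\ref{snr}), a contradiction.

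The digraph has $K-1\ge2$ vertices. So any $b,c\ne a$, including $b=c$, are joined by a walk with between $1$ and $K-1$ arcs. Averaging (P2) gives $\bar T_{ab|c}\le\bar T_{ab|e}+\bar T_{ae|c}$, and therefore $\bar T_{ab|c}\le K\zeta$ for all $b,c\ne a$. Applying this with $b$ as the fixed label gives $\bar T_{ab|a}=\bar T_{ba|a}\le K\zeta$ as well.

By (P3), the average of $M$ over any between-cluster block is now at most $K\zeta/\gamma$. Optimality gives $\sum M_{uv}\ge\sum M^*_{uv}$. So the sum of $1-M_{uv}$ within clusters is at most the sum of $M_{uv}$ between clusters, and
\[
\|M-M^*\|_1\le2K\zeta n^2/\gamma .
\]

\emph{Rounding.} Call a node good if its rows of $M$ and $M^*$ are within $\ell_1$ distance $\gamma n/6$. Since $K\le1/\gamma$, the number of other nodes is at most
\[
12K\zeta n/\gamma^2\le1536\,n/(\gamma^5\,\SNR)<\gamma n/2 .
\]
Each cluster thus has more than $\gamma n/2$ good nodes. They are mutual neighbors, so they are core nodes.

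Every core node has a good neighbor. Its row is therefore within $\gamma n/2$ of the indicator of that neighbor's cluster. Distinct cluster indicators are at least $2\gamma n$ apart, so neighboring core nodes are close to the same indicator. Hence there are exactly $K$ components, and all good nodes are classified correctly. \qed

\subsection{Properties of the label relaxation}
In proving upper bounds we condition on $z$ and take $n$ large. The letter $C$ denotes constants that depend only on $\cQ$ and $\pi$. Write
\[
B[c,e]=\sum_{v\in\cC_c,\,u\in\cC_e}B_{vu},\qquad m_{ac}=\sum_{v\in\cC_c}x_{va},\qquad R=n\exp(-d^{1.1}).
\]
A \emph{padding} is a deterministic sequence of working patterns $\cQ'$ with three properties. Its intervals contain those of $\cQ$. Its endpoints converge to those of $\cQ$. Its upper endpoints and its nonzero lower endpoints are at least $\delta$.

The graph satisfies (\ref{sandwich}) for any padding, and a padding eventually has the same sets $S_{ab}$ as $\cQ$. The working pattern of Algorithm 2 is a padding.

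\begin{lemma}
\label{lem_noise}
Let $q$ be deterministic, with $q=0$ or $\delta\le q\le C$. W.h.p.\ $G^{\ell,q}=\rho q\mathbf 1\mathbf 1^T+N_0+E_0$, where $\|N_0\|\le\lambda$ and $\|E_0\|_1\le R$.
\end{lemma}
\begin{proof}
The case $q=0$ is trivial. We use the following case of \cite[Theorem 2.1]{LLV}. Let $G$ be an Erd\H{o}s--R\'enyi graph of density $p$. With probability at least $1-1/n$, deleting the edges that meet any set of at most $10/p$ nodes leaves a graph $G'$ with $\|G'-\Ex G\|=O(\sqrt{np}+\sqrt{d'})$, where $d'$ is the maximum degree of $G'$.

A degree $D$ of $G^{\ell,q}$ satisfies $\Ex[D\,\mathbf 1\{D>d^{1.2}\}]\le\Ex e^{2D-d^{1.2}}\le e^{7qd-d^{1.2}}$. By Markov's inequality, w.h.p.\ the nodes of degree above $d^{1.2}$ have total degree at most $R/2$. In particular there are at most $10/(\rho q)$ of them. Let $E_0$ consist of the edges that meet them. The cited theorem gives $\|N_0\|=O(d^{0.6})$, since the diagonal contributes at most $1$.
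\end{proof}

From now on we assume the conclusion of Lemma~\ref{lem_noise} for the finite endpoints of $\cQ$ and of the boundedly many paddings that we use.

For a padding $\cQ'$, the labeling $z$ gives a \emph{true point} of $\cF(\cQ')$. Take $\xi_{va}=\mathbf 1\{z(v)=a\}\xi_0$. Take $Y,E$ and $Y',E'$ to be the restrictions to $\cC_a\times\cC_b$ of the matrices $N_0,E_0$ for the lower and upper endpoint. Then $\Blo^{\ell,ab}$ and $\Bhi^{\ell,ab}$ are the restrictions of $G^{\ell,\qlo}$ and $G^{\ell,\qhi}$. Constraints (\ref{relax}) and (\ref{lmi}) hold, and $\cE\le CR\le n$.

Now consider any working pattern and any point of its relaxation. Testing (\ref{lmi}) on multiples of cluster indicators gives $|Y[c,e]|\le\lambda\sqrt{m_{ac}m_{be}}$. So if $B$ is either side of (\ref{relax}) and $q$ is its endpoint,
\begin{equation}
\label{pseudo}
\big|B[c,e]-\rho qX^{ab}[c,e]\big|\le\lambda\sqrt{m_{ac}m_{be}}+\cE .
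\end{equation}
For each $q$ covered by Lemma~\ref{lem_noise}, the Gram form of $X^{ab}$ and the bounds $0\le X^{ab}\le1$ give
\begin{equation}
\label{true}
\big|(G^{\ell,q}\circ X^{ab})[c,e]-\rho qX^{ab}[c,e]\big|\le\lambda\sqrt{m_{ac}m_{be}}+R .
\end{equation}

\begin{lemma}
\label{lem_clash}
Let $\cQ'$ be any working pattern. Suppose that $Q'^{(\ell)}_{ab}$ and $Q^{(\ell)}_{ce}$ are at distance at least $\delta$ for some $\ell$.

\textnormal{(i)} Every point of $\cF(\cQ')$ has $X^{ab}[c,e]\le d^{-1/4}n^2$.

\textnormal{(ii)} Let $y$ pass the reliability test for $\cQ'$, and let $\mu_{ac}$ be the fraction of nodes with $y(v)=a$ and $z(v)=c$. Then $\mu_{ac}\mu_{be}\le3\delta^5$.
\end{lemma}
\begin{proof}
Write $V=X^{ab}[c,e]$ and $P=(A^{(\ell)}\circ X^{ab})[c,e]$, and assume $V>0$. By (\ref{relax}) and (\ref{pseudo}), $P$ lies within $2\lambda n$ of the interval $\rho V\cdot Q'^{(\ell)}_{ab}$. By (\ref{sandwich}) and (\ref{true}), it lies within $2\lambda n$ of $\rho V\cdot Q^{(\ell)}_{ce}$. Hence $\rho V\delta\le4\lambda n$. This gives $V\le4d^{-1/3}n^2/\delta$ and proves (i).

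For (ii), take a point that witnesses the test. By (\ref{marg}), $X^{ab}_{vu}\ge1-(1-x_{va})-(1-x_{ub})$. Sum this over the nodes $v$ counted by $\mu_{ac}$ and the nodes $u$ counted by $\mu_{be}$. We get $V\ge(\mu_{ac}\mu_{be}-2\delta^5)n^2$, and (i) completes the proof.
\end{proof}

\begin{lemma}
\label{lem_refine}
Let $I>0$ and $\varepsilon>0$, and let $\cQ'$ be a padding. W.h.p., for every adversary and every $y$ within Hamming distance $\delta^2n$ of $z$, the refinement of $y$ differs from $z$ on at most $ne^{-(I-\varepsilon)d}$ nodes.
\end{lemma}
\begin{proof}
Here $\alpha$ and $\beta$ are endpoints of $\cQ'$. They lie in $[\delta,C]$, so $|w^{ab}_{\ell c}|\le C\log(1/\delta)$.

\emph{The optimum is small.} For $v\in\cC_a$ and $b\ne a$, define
\[
\Lambda_{ab}(v)=\sum_{(\ell,c)\in S_{ab}}w^{ab}_{\ell c}\sum_{u\in\cC_c}G^{\ell,\alpha}_{vu}-\kappa_{ab},\qquad
\Sigma=\sum_{a\ne b}\ \sum_{v\in\cC_a}\big(\delta d-\Lambda_{ab}(v)\big)_+ .
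\]
The true point satisfies (\ref{local}). It satisfies (\ref{vote}) with the summands of $\Sigma$ as slacks. So the optimal value is at most $\Sigma+CR$.

Let $\Lambda^0_{ab}$ be $\Lambda_{ab}$ with $|y^{-1}(c)|$ replaced by $\pi_cn$ in $\kappa_{ab}$. It does not depend on $y$, and it differs from $\Lambda_{ab}$ by at most a deterministic $o(d)$. Its edge counts are independent binomials. Using $1+x\le e^x$, we get for fixed $0<\theta<1$
\begin{align*}
\log\Ex\,e^{-(1-\theta)\Lambda^0_{ab}(v)}
&\le d\sum_{(\ell,c)\in S_{ab}}\pi_c\big(\alpha^\theta\beta^{1-\theta}-\alpha+(1-\theta)(\alpha-\beta)\big)+o(d)\\
&=-d\sum_{(\ell,c)\in S_{ab}}\pi_cD_\theta(\alpha,\beta)+o(d).
\end{align*}
For each $a\neq b$, choose $\theta$ so that the sum in (\ref{Igen}) exceeds $I-\varepsilon/2$. The function $D_\theta$ is continuous, so passing from $\cQ$ to $\cQ'$ changes this sum by $o(1)$. The bound $x_+\le e^{(1-\theta)x}/(1-\theta)$ and Markov's inequality now give $\Sigma\le ne^{-(I-\varepsilon)d}$ w.h.p., for all admissible $y$ at once.

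\emph{Two wrong labels interact weakly.} Take an optimal point, and let $m=\sum_{a\ne b}m_{ab}$ be its total weight on wrong labels. By (\ref{marg}), (\ref{local}) and the assumption on $y$,
\[
\sum_u\sum_{c\ne z(u)}X^{ac}_{vu}\le2\delta^2n\,x_{va}.
\]
Let $a\ne b$ and $c\ne e$. Summing over $v\in\cC_b$ gives $X^{ac}[b,e]\le2\delta^2nm$. Also $\sqrt{m_{ab}m_{ce}}\le m$ and $\lambda\le\delta^2d$. So (\ref{pseudo}) and (\ref{true}) imply, for every finite endpoint $q$ of $\cQ'$,
\begin{equation}
\label{weak}
\max\big\{\Blo^{\ell,ac}[b,e],\ (G^{\ell,q}\circ X^{ac})[b,e]\big\}\le\Xi:=C\delta^2d\,m+\cE+R .
\end{equation}

\emph{Wrong labels violate the votes.} Fix $a\ne b$ and $(\ell,c)\in S_{ab}$. Abbreviate $w=w^{ab}_{\ell c}$, $H=H^{ab}_{\ell c}$ and $G=G^{\ell,\beta}$, and let
\[
\Gamma_{\ell c}=\sum_{v\in\cC_b}x_{va}\sum_{u\in\cC_c}G_{vu}.
\]
If $w>0$, then $\beta$ is the upper endpoint of $Q'^{(\ell)}_{bc}$, so $A^{(\ell)}\le G$ on $\cC_b\times\cC_c$. On this block $H_{vu}\le A^{(\ell)}_{vu}X^{ac}_{vu}\le G_{vu}x_{va}$. Bounding the other blocks by (\ref{weak}) gives
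\[
\sum_eH[b,e]\le\Gamma_{\ell c}+K\Xi .
\]
If $w<0$, then $A^{(\ell)}\ge G$ on $\cC_b\times\cC_c$, and $H\ge A^{(\ell)}\circ X^{ac}\ge0$ everywhere. By (\ref{marg}) and (\ref{weak}),
\[
\sum_eH[b,e]\ge(G\circ X^{ac})[b,c]=\Gamma_{\ell c}-\sum_{e\ne c}(G\circ X^{ae})[b,c]\ge\Gamma_{\ell c}-K\Xi .
\]
In both cases $w\sum_eH[b,e]\le w\Gamma_{\ell c}+K|w|\Xi$. The antisymmetry of $w$ and $\kappa$ gives
\[
\sum_{(\ell,c)\in S_{ab}}w^{ab}_{\ell c}\Gamma_{\ell c}-\kappa_{ab}m_{ab}=-\sum_{v\in\cC_b}x_{va}\Lambda_{ba}(v)\le\Sigma .
\]
Summing (\ref{vote}) over $v\in\cC_b$ therefore yields
\[
\delta d\,m_{ab}\le\sum_vs_{vab}+\Sigma+C\log(1/\delta)\,\Xi .
\]
Now sum over $a\ne b$ and use $\cE+\sum s_{vab}\le\Sigma+CR$. We obtain
\[
\delta d\,m\le C\log(1/\delta)\,(\delta^2d\,m+\Sigma+R).
\]
Since $\delta\log(1/\delta)\to0$, the term containing $m$ on the right is absorbed, and $m=o(\Sigma+R)$. Each mislabeled node contributes at least $1/2$ to $m$. The lemma follows because $R\le ne^{-Id}$ for large $n$.
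\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
Under prime noise no pair $\{a,b\}$ is a module, so $I>0$. Part (b) is a special case of Theorem~\ref{thm3}(c), proved below. The exact recovery statement follows from (a) and (b) with $\varepsilon$ small.

For (a), the values $\gamma=\delta$ and $\sigma_\ell^2=\rho/\delta$ are valid for large $n$. They give $\SNR\ge\sqrt{d\delta}/C$, which exceeds every fixed power of $1/\delta$. By Theorem~\ref{thm1}, step 1 w.h.p.\ finds $K$ and a labeling $y$ with at most $\delta^5n$ errors. Rename its labels to agree with $z$.

The grid pattern with $j=\lfloor q^{(\ell)}_{ab}/\delta\rfloor$ is a padding. Its true point shows that $y$ passes the test, so step 2 succeeds.

Conversely, suppose $y$ passes for some grid pattern. The products $\mu_{aa}\mu_{bb}$ are bounded away from zero. By Lemma~\ref{lem_clash}(ii), each $q^{(\ell)}_{ab}$ lies within $\delta$ of its grid interval. The widened pattern is therefore one of a bounded number of deterministic paddings. Lemma~\ref{lem_refine} and a union bound over these paddings complete the proof. All events used depend only on the variables $\omega^{(\ell)}_{uv}$, so they hold for all signals at once. \qed

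\subsection{Proof of Theorem \ref{thm3}}
In the lower bounds, the adversary chooses a finite rate $q\in Q^{(\ell)}_{z(u)z(v)}$ for each pair and layer, and sets $A^{(\ell)}_{uv}=G^{\ell,q}_{uv}$. Rates that are not specified are lower endpoints.

\emph{Part (a).} Let $a,b$ be twins. The intervals $Q^{(\ell)}_{aa}$, $Q^{(\ell)}_{ab}$ and $Q^{(\ell)}_{bb}$ meet pairwise, so they share a point. Use it inside $\cC_a\cup\cC_b$. Between this set and another cluster $\cC_c$, use a point of $Q^{(\ell)}_{ac}\cap Q^{(\ell)}_{bc}$.

Fix the set $\cC_a\cup\cC_b$ and label its nodes independently, with probabilities proportional to $\pi_a$ and $\pi_b$. The graph is independent of these labels. By Hoeffding's inequality, for small $c_0$, a fixed labeling makes fewer than $c_0n$ errors with probability at most $e^{-2c_0n}$. A union bound over the list and the $K!$ matchings of labels proves (a).

\emph{Part (b).} Let $X$ be the optimum in Sec.~\ref{sub_list}, and mix it with the true point, giving the latter weight $\eta$. This raises each objective term with $(a,b)=(z(v),z(u))$ to $\eta$. It lowers each other term by at most $\eta^2$. By optimality,
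\begin{equation}
\label{cover}
\#\big\{(v,u):X^{z(v)z(u)}_{vu}<\eta/2\big\}\le2K^2\eta n^2 .
\end{equation}

Next, for all $a\ne b$ there is a label $c$ with
\begin{equation}
\label{exclude}
X^{bc}[a,c]\le d^{-1/8}n^2 .
\end{equation}
If some $(\ell,c)$ lies in $S_{ab}$, this follows from Lemma~\ref{lem_clash}(i). Otherwise $Q^{(\ell)}_{aa}$ and $Q^{(\ell)}_{bb}$ are disjoint for some $\ell$, because there are no twins. The same lemma then gives
\[
m_{ba}=\Big\langle\sum_{v\in\cC_a}\xi_{vb},\,\xi_0\Big\rangle\le\sqrt{X^{bb}[a,a]}\le d^{-1/8}n ,
\]
and $X^{bc}[a,c]\le n\,m_{ba}$ for every $c$.

With probability $\Pi+o(1)$, the seeds satisfy $u_c\in\cC_c$ for all $c$. Condition on this event. A node $v\in\cC_a$ is mislabeled only if $X^{ac}_{vu_c}<\eta/2$ for some $c$, or if some $b\ne a$ has $X^{bc}_{vu_c}\ge\eta/2$ for all $c$. By (\ref{cover}) and (\ref{exclude}), the expected number of errors is at most $C(\eta+d^{-1/8}/\eta)n=o(r)$.

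By Markov's inequality and the law of large numbers, w.h.p.\ at least $\Pi n/2$ candidates lie within $r/2$ of $z$. These are all popular. By maximality, some member of the list lies within $5r/2\le\delta^5n$ of $z$. The balls of radius $r$ around the members are disjoint, so there are at most $2/\Pi$ members. This proves (b) when $I=0$. When $I>0$, apply Lemma~\ref{lem_refine}.

\emph{Part (c).} Let $a,b$ attain the minimum in (\ref{Igen}), and let $q_*\ge1$ bound all finite endpoints. Fix a set $U$ of $h=\lfloor1/(8Lq_*\rho)\rfloor$ nodes, so that $h\to\infty$ and $h=\Theta(n/d)$. Fix the labels outside $U$ in proportions tending to $\pi$. Label each node of $U$ by $a$ or $b$ with a fair coin.

Between $u\in U$ and $\cC_c\setminus U$ in layer $\ell$, choose the rate as follows. If $(\ell,c)\in S_{ab}$, use $\alpha$ when $z(u)=a$ and $\beta$ when $z(u)=b$. Otherwise use a fixed point of $Q^{(\ell)}_{ac}\cap Q^{(\ell)}_{bc}$. Let $P_a$ and $P_b$ be the two laws of the edges from $u$ to the complement of $U$. We claim that their overlap satisfies
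\begin{equation}
\label{overlap}
\phi:=\sum_o\min\{P_a(o),P_b(o)\}\ge e^{-(I+o(1))d}.
\end{equation}

For $0\le\theta\le1$, put $\nu=\alpha^\theta\beta^{1-\theta}$ if $\alpha\beta>0$, and $\nu=0$ otherwise. The function
\[
f(\theta)=\sum_{(\ell,c)\in S_{ab}}\pi_c\big(\theta\alpha+(1-\theta)\beta-\nu\big)
\]
is smooth on $[0,1]$, and its maximum is $I$. Let $\theta$ be a maximizer. Consider the event that $u$ has exactly $\lfloor d\pi_c\nu\rfloor$ edges to $\cC_c\setminus U$ in layer $\ell$, for every $(\ell,c)\in S_{ab}$. By Stirling's formula, its probabilities under $P_a$ and $P_b$ are $e^{-(F_a+o(1))d}$ and $e^{-(F_b+o(1))d}$, where
\begin{align*}
F_a&=\sum_{(\ell,c)\in S_{ab}}\pi_c\Big(\alpha-\nu+\nu\log\frac\nu\alpha\Big)=f(\theta)+(1-\theta)f'(\theta),\\
F_b&=\sum_{(\ell,c)\in S_{ab}}\pi_c\Big(\beta-\nu+\nu\log\frac\nu\beta\Big)=f(\theta)-\theta f'(\theta).
\end{align*}
The logarithmic terms are zero when $\nu=0$. At a maximizer, $(1-\theta)f'(\theta)\le0\le\theta f'(\theta)$, so $F_a,F_b\le I$. The ratio $P_a/P_b$ is constant on the event, so $\phi$ is at least the smaller of the two probabilities. This proves (\ref{overlap}).

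Call $u\in U$ \emph{isolated} if $\omega^{(\ell)}_{uv}>\rho q_*$ for all $\ell$ and all other $v\in U$. Such a node has no edges inside $U$, whatever the labels are. The number of variables $\omega^{(\ell)}_{uv}\le\rho q_*$ inside $U$ is binomial with mean at most $h/16$. So w.h.p.\ at least $h/2$ nodes are isolated.

We may generate the edges from each $u\in U$ to the complement of $U$ with an extra coin that is independent of its label. With probability $\phi$ we draw them from the common law $\min\{P_a,P_b\}/\phi$, and otherwise from the remainder of $P_{z(u)}$. Let $U_0$ be the set of isolated nodes that use the common law. Given the graph, $U_0$ and all labels outside $U_0$, the labels on $U_0$ are independent and uniform on $\{a,b\}$.

If $ne^{-(I+\varepsilon)d}<1$, there is nothing to prove. Otherwise $h\phi\ge ne^{-(I+\varepsilon/2)d}\to\infty$, so w.h.p.\ $|U_0|\ge h\phi/4$. A given labeling makes fewer than $|U_0|/4$ errors on $U_0$ with conditional probability at most $e^{-|U_0|/8}$. Since $h\phi/16\ge ne^{-(I+\varepsilon)d}$, a union bound over the list and the matchings of labels proves (c).

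\emph{Part (d).} Suppose the model is rigid. Then it has no twins. Indeed, if $a,b$ were twins, the diagonal together with $(a,b)$ and $(b,a)$ would be clash-free, and it is the support of a matrix with both marginals $\pi$.

By the proof of (b), the list has a member within $\delta^5n$ of $z$, and the true point shows that it passes the test. So the selected labeling $y$ has proportions $\pi+o(1)$. With $\mu$ as in Lemma~\ref{lem_clash}, let
\[
\Omega=\{(a,c):\mu_{ac}>2\delta^{5/2}\}.
\]
By Lemma~\ref{lem_clash}(ii), $\Omega$ is clash-free. The restriction of $\mu$ to $\Omega$ has both marginals $\pi+o(1)$. There are finitely many possible sets $\Omega$. By compactness, for large $n$ the set $\Omega$ contains the support of a nonnegative matrix whose marginals are exactly $\pi$. Rigidity then gives a symmetry $g$ with $(g(c),c)\in\Omega$ for all $c$.

Suppose $\Omega$ also contained $(g(b),a)$ with $b\ne a$. This pair would clash neither with itself nor with any $(g(c),c)$, which says that $a$ and $b$ are twins. So there is no such pair, and $y$ differs from $g\circ z$ on at most $2K^2\delta^{5/2}n\le\delta^2n$ nodes. This settles the case $I=0$. The labeling $g\circ z$ satisfies the same model as $z$. For $I>0$, Lemma~\ref{lem_refine} and a union bound over the symmetries give the stated bound.

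Finally, suppose the model is not rigid, and let $\mu$ be a matrix that violates the definition. Choose labelings $z'$ and $z$ whose joint proportions tend to $\mu$, using only pairs in the support of $\mu$. This support is clash-free, so each node pair and layer has a rate in
\[
Q^{(\ell)}_{z'(u)z'(v)}\cap Q^{(\ell)}_{z(u)z(v)} .
\]
The resulting random graph is an instance for both labelings. For every symmetry $g$, the labelings $z'$ and $g\circ z$ differ on a constant fraction of the nodes. Since the symmetries form a group, no output is within $o(n)$ of both labelings up to symmetry. \qed

\end{document}
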